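\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=0.9in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\K}{\mathcal K}
\newcommand{\Hol}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\eop}{\hfill$\square$\medskip}
\allowdisplaybreaks

\title{Wavelet coefficients of time-varying STARMA models:\\ the exact minimax variance at every smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatio-temporal autoregressive moving average (STARMA) models with time-varying parameters can be fitted by wavelet expansions. Chen, Morettin and Chiann obtained root-$T$ normality of the estimated coefficients for autoregressive models whose parameter curves have H\"older exponent $s>1/2$. In this paper we allow moving average terms and every $s>0$, and we find the exact local asymptotic minimax variance. For $s>1/4$ it is given by the inverse Fisher information. For $s\le 1/4$, under a rank condition on the spatial lags, the rate is still root-$T$, but the Fisher information is replaced by a dynamic Bhattacharyya information of order $\lfloor 1/(2s)\rfloor$. We construct an asymptotically normal estimator that attains the bound. Examples show that the threshold $1/4$ is sharp and that the optimal variance can jump infinitely often as $s$ decreases.
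\end{abstract}

\section{Introduction}

STARMA models, which go back to Cliff and Ord (1975) and Pfeifer and Deutsch (1980), describe series recorded at $n$ locations through a few temporal and spatial lags. When the dynamics drift, the parameters can be treated as curves in rescaled time, as in the locally stationary processes of Dahlhaus (1997). Wavelet estimators of such curves were studied by Dahlhaus et al. (1999), Dahlhaus and Neumann (2001) and Sato et al. (2007).

Chen et al. (2023) brought these ideas together in the time-varying STARMA (tvSTARMA) model. For its autoregressive case (tvSTAR), their Propositions 1 and 2 state that the least squares wavelet coefficients converge at the parametric rate and are asymptotically normal. Their Besov condition implies that the curves are H\"older continuous with an exponent $s>1/2$. They give no lower bound, and they leave models with moving average terms as an open problem.

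For general time-varying causal models, Bardet et al. (2020) and Gao et al. (2024) estimate the curves by local smoothing, at nonparametric rates. Closest to our problem is Mies (2023), who estimates integrated parameters at rate root-$T$ by linearising about a pilot estimator, under conditions that also allow jumps. A correction of this type needs a pilot error $o(T^{-1/4})$, which over H\"older balls again means $s>1/2$.

For independent data, Robins et al. (2008) reach the exponent $1/4$ by higher order corrections. Projection on the higher order scores of Bhattacharyya (1946) was used by Waterman and Lindsay (1996), and by Bonhomme et al. (2026) to obtain the higher order orthogonality of Mackey et al. (2018). See also Escanciano and Terschuur (2026) on the cost of such orthogonality.

In this paper we determine the best attainable variance for the wavelet coefficients of the Gaussian tvSTARMA model, for every $s>0$. As far as we know, the result for $s\le1/2$ is new even for a scalar autoregression. The main difficulty is that a parameter value at one time affects all later observations. There are therefore infinitely many higher order scores, linking different times, and an infinite Gram matrix has to be inverted. We show that a rank condition on the spatial lags makes the first order scores algebraically independent, and we deduce that this matrix has a bounded inverse.

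Section 2 recalls the setting. Section 3 presents the model, the estimator and the two main propositions. First order models are worked out in Section 4, and Section 5 discusses the scope of the results. All proofs are collected in the Appendix.

\section{Background}

\subsection{Locally stationary processes}

The parameter at time $t$ is $\eta_t=\eta(t/T)$, where $\eta:[0,1]\to\mathbb R^d$ is extended by constants to the real line. For a compact set $\K\subset\mathbb R^d$ and $0<s\le1$, let
\[
\Hol(s,R)=\{\eta:[0,1]\to\K:\ |\eta(u)-\eta(v)|\le R|u-v|^s\ \text{for all }u,v\}.
\]
The \emph{frozen process} at $\vartheta\in\K$ is the stationary process with constant parameter $\vartheta$. If $U,V$ are functions of it and $U^{(t)}$ is the shift of $U$ by $t$, we write
\[
\langle U,V\rangle_\vartheta=\sum_{t\in\mathbb Z}\operatorname{Cov}_\vartheta(U^{(t)},V)
\]
for the long-run covariance. It is unchanged when either argument is shifted.

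\subsection{Wavelets}

A wavelet coefficient of the $i$th curve is $\int_0^1 g'\eta$, where $g$ is a wavelet or scaling function times the $i$th unit vector. We allow any bounded measurable $g:[0,1]\to\mathbb R^d$ and estimate
\begin{equation}\label{target}
\beta_T=\int_0^1 g(u)'\eta_{\lceil Tu\rceil}\,du=\frac1T\sum_{t=1}^Tg_t'\eta_t,
\qquad g_t=T\int_{(t-1)/T}^{t/T}g(u)\,du .
\end{equation}
This is the coefficient of the sampled curve. It differs from $\int g'\eta$ by $O(T^{-s})$, so for $s>1/2$ all results below also hold for $\int g'\eta$. For $s\le1/2$ the distinction is needed, since curves that agree on the grid generate the same data while their integrals can differ by order $T^{-s}$.

\section{Time-varying STARMA model}

\subsection{The model}

The number $n$ of locations is fixed and $T\to\infty$. Let $W^{(0)}$ be the identity and let $W^{(1)},W^{(2)},\dots$ be known $n\times n$ weight matrices. We observe $Z_1,\dots,Z_T$ from the causal solution of
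\begin{equation}\label{model}
Z_t=\sum_{i=1}^p\sum_{l=0}^{\lambda_i}\phi_{il}\Big(\frac tT\Big)W^{(l)}Z_{t-i}
-\sum_{i=1}^q\sum_{l=0}^{\lambda_i^*}\theta_{il}\Big(\frac tT\Big)W^{(l)}\epsilon_{t-i}+\epsilon_t,
\qquad \epsilon_t=\sigma\Big(\frac tT\Big)\xi_t,
\end{equation}
where the $\xi_t$ are independent standard normal vectors. There are $d_0$ curves $\phi_{il},\theta_{il}$, and we treat two versions of the model together.
\begin{itemize}
\item \emph{Known scale.} Here $\sigma\equiv1$, as in the limit covariance of Chen et al. (2023), and $\eta$ collects the $d=d_0$ curves.
\item \emph{Unknown scale.} Here $\sigma(\cdot)$ is a further component of $\eta$, and $d=d_0+1$.
\end{itemize}

Let $X_t$ be the $n\times d_0$ matrix with columns $W^{(l)}Z_{t-i}$ and $-W^{(l)}\epsilon_{t-i}$. We abbreviate \eqref{model} to $\Phi Z=\Theta\epsilon$, where $\Phi,\Theta$ are banded operators on sequences. For a frozen process their symbols are $\Phi(z)=I-\sum_i\Phi_iz^i$ and $\Theta(z)=I-\sum_i\Theta_iz^i$.

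\subsection{Information of higher order}

Perturb the parameters to $\eta_t+a_t$, where only finitely many $a_t$ are nonzero. With $e(a)=\Theta_a^{-1}\Phi_aZ$, the likelihood ratio $L(a)$ of the two-sided process is given by
\begin{equation}\label{lik}
\log L(a)=-\sum_t\Big\{\frac{|e_t(a)|^2}{2\sigma_t(a)^2}-\frac{|\epsilon_t|^2}{2\sigma_t^2}+n\log\frac{\sigma_t(a)}{\sigma_t}\Big\}.
\end{equation}
For a multi-index $\alpha$ on $\mathbb Z\times\{1,\dots,d\}$, the \emph{score} of order $|\alpha|$ is $S_\alpha=\partial^\alpha L(0)$. Let $Q_t\in\mathbb R^d$ collect the first order scores at time $t$. For a frozen process with $\sigma=1$ and $\Theta(z)^{-1}=\sum_j\Pi_jz^j$,
\begin{equation}\label{score}
Q_t=X_t'\sum_{j\ge0}\Pi_j'\xi_{t+j},
\end{equation}
with the extra coordinate $|\xi_t|^2-n$ when the scale is unknown.

We define the \emph{information of order $k$} by
\begin{equation}\label{info}
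c'I_k(\vartheta)c=\inf\Big\{\langle U,U\rangle_\vartheta:\ U=c'Q_0+\sum_{2\le|\alpha|\le k}w_\alpha S_\alpha\Big\},\qquad c\in\mathbb R^d,
\end{equation}
the infimum being over finite sums with real coefficients. It is a squared distance to a linear space, hence a quadratic form in $c$. Clearly $I_1\ge I_2\ge\cdots$. The matrix $I_1$ is the usual Fisher information, and it is nonsingular exactly when $E_\vartheta[X_0'X_0]$ is. Put
\begin{equation}\label{order}
k=k(s)=\max\Big\{1,\Big\lfloor\frac1{2s}\Big\rfloor\Big\},\qquad
\Gamma_k(\eta)=\int_0^1g(u)'I_k(\eta(u))^{-1}g(u)\,du .
\end{equation}

\subsection{Estimation}

We use three assumptions. The last one is needed only when $s\le1/4$.
\begin{itemize}
\item[A.1] On $\K$ we have $\sigma>0$ and $\det\Phi(z)\det\Theta(z)\ne0$ for $|z|\le1$.
\item[A.2] Distinct points of $\K$ have distinct spectral densities, and $I_1$ is nonsingular on $\K$.
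\item[A.3] For each $\vartheta\in\K$, start the recursion with constant parameter $\vartheta$ from $Z_t=\epsilon_t=0$, $t\le0$. For each $t\ge1$ the null space of $X_t$ is almost surely equal to a nonrandom subspace, and this subspace is $\{0\}$ for all large $t$. If the scale is unknown, then also $n>d_0$.
\end{itemize}

The estimator is built in three steps, which are justified in the Appendix.

\emph{Step 1: a statistic that is unbiased to order $k$.} Let $\G(\vartheta)=(E_\vartheta[S_\alpha S_\gamma])$, indexed by $1\le|\alpha|,|\gamma|\le k$. This operator is invertible on $\ell^2$. Let $b_\alpha(\vartheta)\in\mathbb R^d$ have $i$th entry $(\G^{-1})_{(0,i),\alpha}$, where $(0,i)$ is the index of the $i$th coordinate of $Q_0$. Set
\begin{equation}\label{F}
F(\vartheta;Z)=\vartheta+\sum_{1\le|\alpha|\le k}b_\alpha(\vartheta)S_\alpha=\sum_\nu c_\nu(\vartheta)Z^\nu .
\end{equation}
The last sum is the expansion in monomials $Z^\nu$, of degree at most $2k$, in the coordinates of $(Z_t)_{t\in\mathbb Z}$. For any multi-index $\nu$, we write $\nu+t$ for its shift and $\rad\nu$ for the largest absolute value of a time occurring in it, with $\rad 0=0$.

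\emph{Step 2: local moments.} Let $Y_t$ list the entries of $Z_tZ_{t-j}'$ for $0\le j\le j_0$, and let $\mu(\vartheta)=E_\vartheta Y_0$. For $j_0$ large there is a smooth map $H$, defined near $\mu(\K)$, with $H(\mu(\vartheta))=\vartheta$ on $\K$. Let $f_\nu$ be $c_\nu\circ H$ times a fixed smooth cutoff that equals one near $\mu(\K)$.

Since $(k+1)s>1/2$, we can choose $0<\kappa<1/2$ and an integer $K\ge k$ such that
\begin{equation}\label{tuning}
(1-\kappa)(k+1)s>1/2,\qquad (1-\kappa)s\ge\kappa/2,\qquad \kappa(K+1)>1 .
\end{equation}
With $m=\lceil T^\kappa\rceil$, form the averages over separated windows
\[
\bar Y_{t,i}=\frac1m\sum_{j=1}^{m}Y_{t-2im+j},\qquad i=1,\dots,K+1 .
\]

\emph{Step 3: removal of the plug-in bias.} For a smooth function $f$, let
\begin{equation}\label{polar}
\mathcal Bf(y;y_1,\dots,y_K)=\sum_{j=0}^K\frac1{j!}\binom Kj^{-1}\sum_{1\le i_1<\dots<i_j\le K}D^jf(y)[y_{i_1}-y,\dots,y_{i_j}-y],
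\end{equation}
and put $\mathcal U_tf=\mathcal Bf(\bar Y_{t,K+1};\bar Y_{t,1},\dots,\bar Y_{t,K})$. This is a symmetric form of the Taylor estimator with sample splitting of Koltchinskii and Li (2023). Finally,
\begin{equation}\label{est}
\hat\eta_t=\sum_{\rad\nu\le m}(\mathcal U_tf_\nu)\,Z^{\nu+t},\qquad
\hat\beta=\frac1T\sum_{(2K+3)m<t\le T-m}g_t'\hat\eta_t .
\end{equation}

\begin{prop}\normalfont
Let $0<s\le1$ and $k=k(s)$. Assume A.1 and A.2, and also A.3 if $s\le1/4$. Then $I_k$ is continuous and positive definite on $\K$. For every $R$, uniformly over $\eta\in\Hol(s,R)$,
\begin{itemize}
\item[(i)] $E\hat\beta-\beta_T=o(T^{-1/2})$;
\item[(ii)] $T\,E(\hat\beta-\beta_T)^2=\Gamma_k(\eta)+o(1)$;
\item[(iii)] the bounded Lipschitz distance between the law of $\sqrt T(\hat\beta-\beta_T)$ and $\mathcal N(0,\Gamma_k(\eta))$ tends to zero.
\end{itemize}
\end{prop}

\textbf{Proof.} Given in Appendix A.1.\medskip

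As $\hat\beta$ is linear in $g$, any finite set of wavelet coefficients is jointly asymptotically normal. For $q=0$ and known scale, $I_1=E_\vartheta[X_0'X_0]$. Then $\Gamma_1$ is the least squares variance of Chen et al. (2023), in the limit of fine resolution and with normalisation by $T$. That variance is thus attainable for all $s>1/4$. The next result shows that $\Gamma_{k(s)}$ cannot be improved.

\begin{prop}\normalfont
Keep the assumptions of Proposition 1. Let $\eta^0\in\Hol(s,R_0)$ take values in the interior of $\K$, and let
\[
r_T(R)=\inf_{\tilde\beta}\ \sup\big\{T\,E_\eta(\tilde\beta-\beta_T(\eta))^2:\ \eta\in\Hol(s,R),\ \|\eta-\eta^0\|_\infty\le1/\log T\big\},
\]
where the infimum is over all estimators. If $s\notin\{1/4,1/6,1/8,\dots\}$, then
\[
\lim_{T\to\infty}r_T(R)=\Gamma_{k(s)}(\eta^0)\qquad\text{for every }R>R_0 .
\]
At the remaining values of $s$, both $\liminf_Tr_T(R)$ and $\limsup_Tr_T(R)$ tend to $\Gamma_{k(s)}(\eta^0)$ as $R\to\infty$.
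\end{prop}

\textbf{Proof.} Given in Appendix A.2.

\section{Application to first order models}

Chen et al. (2023) fit two models, tvSTAR($1_1$) and tvSTARMA($1_1,1_1$). In these, $\Phi_1=\phi_{10}I+\phi_{11}W$ and $\Theta_1=\theta_{10}I+\theta_{11}W$, where $W$ has zero diagonal and unit row sums. We write $A<B$ when $B-A$ is positive definite.

\begin{prop}\normalfont
Assume A.1 and $n\ge3$.
\begin{itemize}
\item[(i)] For tvSTAR($1_1$), A.2 and A.3 hold for every $W$. For tvSTARMA($1_1,1_1$), they hold if $W$ has at least five distinct eigenvalues and $\Phi_1\ne\Theta_1$ on $\K$.
\item[(ii)] For tvSTAR($1_1$) with known scale, $I_2<I_1$ wherever $\Phi_1$ is nonsingular.
\item[(iii)] For tvSTAR($1_1$) with known scale and equal off-diagonal weights, $I_{k+2}<I_k$ on $\K$ for every $k\ge1$.
\end{itemize}
\end{prop}

\textbf{Proof.} Given in Appendix A.3.\medskip

By (ii), the threshold $1/4$ is sharp for every weight matrix. By (iii), the minimax variance can take infinitely many values as $s$ decreases.

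The first jump need not be small. With equal weights, the information for $\varphi=\phi_{10}+\phi_{11}$ falls from $1/(1-\varphi^2)$ to at most $1/(1-\varphi^2)-4\varphi^2/3$. Near a curve with $\varphi^2\equiv1/2$, the minimax variance of each wavelet coefficient of $\varphi$ therefore rises by at least $50\%$ when $s$ passes below $1/4$.

\section{Further comments}

The results concern Gaussian innovations and a fixed number of locations. The estimator \eqref{est} depends on $s$ and $\K$. It is designed to attain the bound, and we have not studied it in finite samples. We make no claim about least squares or the Kalman filter for rough curves.

An unknown but constant $\sigma$ is covered by Proposition 1 with unknown scale. Since $I_1$ is block diagonal, the resulting variance for the coefficients of $\phi_{il}$ and $\theta_{il}$ is optimal when $s>1/4$. For $s\le1/4$ the minimax variance of that intermediate model lies between those of our two versions. Its exact value remains open, as do the case of growing $n$ and the case $s\le1/4$ without A.3.

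\appendix
\numberwithin{equation}{section}
\section{Appendix}

The constants $C$ and $\rho<1$ may change from line to line. They do not depend on $t$, $T$ or $\eta\in\Hol(s,R)$, and $T$ is taken large. We write $\|\cdot\|_r$ for the $L^r$ norm, $r<\infty$, and $\mathcal F_t$ for the $\sigma$-field generated by $\xi_j$, $j\le t$.

For nonzero multi-indices, $\Delta(\alpha,\gamma)$ is the Hausdorff distance between their sets of times. All orders are bounded, so the number of multi-indices within distance $j$ of a given one is at most polynomial in $j$. By Schur's test, a matrix with entries bounded by $\varepsilon\rho^{\Delta}$ therefore has norm at most $C\varepsilon$ on $\ell^2$.

\subsection{Proof of Proposition 1}

Call $U_t$ \emph{local} if $U_t=\sum_\nu u_{t,\nu}\xi^{\nu+t}$, with bounded degree and $|u_{t,\nu}|\le C\rho^{\rad\nu}$.

By A.1, a fixed power $j$ of each companion matrix has norm at most $1/4$ throughout $\K$. Once $RT^{-s}$ is small, products of $j$ consecutive companion matrices along the curve have norm at most $1/2$. Hence the entries of $\Phi^{-1}$ and $\Theta^{-1}$ decay geometrically away from the diagonal, with constants that do not depend on $R$. The same holds for any parameter sequence uniformly close to a point of $\K$.

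A derivative of $e(a)=\Theta_a^{-1}\Phi_aZ$ is a finite sum of chains of these kernels passing through the times of differentiation. By \eqref{lik}, for $\gamma\neq0$,
\begin{equation}\label{quad}
\partial^\gamma\log L(0)=\xi'A_\gamma\xi+\text{constant},\qquad
|A_\gamma(t_1,t_2)|\le C\rho^{\operatorname{diam}(\gamma,t_1,t_2)} .
\end{equation}
Here the diameter is that of the set of all times involved, and the constant is zero unless $\gamma$ involves a single time.

It follows that $S_{\alpha+t}$ is local for fixed $\alpha$. So is any series $\sum_\nu u_\nu(\eta_t)Z^{\nu+t}$ of bounded degree with $|u_\nu|+|Du_\nu|\le C\rho^{\rad\nu}$ near $\K$. By the resolvent identity, each variable of these two kinds is within $O(T^{-s})$, in every $L^r$, of its version frozen at $\eta_t$.

\begin{lemma}\label{local}\normalfont
(a) If $U_t$ is local, its moments are bounded and, for nonrandom $w_t$,
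\[
\|U_t-E(U_t\mid\xi_{t-j},\dots,\xi_{t+j})\|_r\le C_r\rho^j,\qquad
\Big\|\sum_tw_t(U_t-EU_t)\Big\|_r\le C_r\Big(\sum_tw_t^2\Big)^{1/2}.
\]
(b) Let $U_t$ be a vector of variables of the two kinds above, with frozen long-run covariance $\Omega(\vartheta)$. Suppose that the functions $u\mapsto w_{\lceil Tu\rceil}$ are uniformly bounded and converge to $w$ in $L^2[0,1]$. Then $T^{-1/2}\sum_{t=1}^Tw_t'(U_t-EU_t)$ has variance $\int w'\Omega(\eta)w+o(1)$ and is asymptotically normal, uniformly over $\Hol(s,R)$.
\end{lemma}

\textbf{Proof.} The first bound follows by summing the coefficients with $\rad\nu>j$. It implies that covariances at lag $j$ are $O(\rho^j)$, which gives the second bound for $r=2$. Other values of $r$ follow because all $L^r$ norms are equivalent on Gaussian polynomials of bounded degree (Janson (1997), Chapter 5).

In (b), the covariance at each fixed lag differs from the frozen one by $O(T^{-s})$. The variance formula follows from dominated convergence over the lags and continuity of translation in $L^2$. Replacing $U_t$ by $E(U_t\mid\xi_{t-j},\dots,\xi_{t+j})$ changes the normalised sum by $O(\rho^j)$ in $L^2$. The new summands are $2j$-dependent with bounded fourth moments. The central limit theorem for such arrays applies along any sequence of curves for which the variances converge. Letting $j\to\infty$ proves the claim. \eop

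\begin{lemma}\label{gram}\normalfont
In a neighbourhood of $\K$, $|D^j\G_{\alpha\gamma}(\vartheta)|\le C_j\rho^{\Delta(\alpha,\gamma)}$ for every $j\ge0$. In particular, $\G$ is a smooth family of bounded operators on $\ell^2$.
\end{lemma}

\textbf{Proof.} Let $\psi(a,\tilde a)=\log E[L(a)L(\tilde a)]$. Its derivatives at zero are finite sums of joint cumulants of the variables \eqref{quad}. Apart from the constants in \eqref{quad}, these cumulants are sums of traces of products of the $A_\gamma$. They decay geometrically in the diameter of all the times involved. So do their derivatives in $\vartheta$, because the differentiated kernels also decay geometrically.

Since $EL(a)=1$, we have $\psi(a,0)=\psi(0,\tilde a)=0$. Thus $\G_{\alpha\gamma}=\partial_a^\alpha\partial_{\tilde a}^\gamma e^{\psi}(0,0)$ is a sum of products of derivatives of $\psi$, each of which involves both a time of $\alpha$ and a time of $\gamma$. In every product, some factor has diameter at least $\Delta(\alpha,\gamma)$. \eop

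The next two lemmas show that $\G$ is invertible. Fix $\vartheta\in\K$ and rescale so that $\sigma=1$. Let $\bar Q_t$ be the homogeneous quadratic part of $Q_t$, regarded as a function of a noise sequence $x$. Under A.3, select for each $t\ge1$ a maximal set of almost surely independent columns of the matrix $X_t$ started from zero. The other columns are fixed linear combinations of these. Call the corresponding coordinates of $\bar Q_t$ \emph{free}, together with $|x_t|^2$ if the scale is unknown. There is an $N_*$ such that all coordinates are free for $t>N_*$.

\begin{lemma}\label{alg}\normalfont
Assume A.3, and restrict $x$ to sequences that vanish outside $\{1,\dots,N\}$. Then $\bar Q_t=0$ for $t\notin\{1,\dots,N\}$, and the free coordinates of $\bar Q_1,\dots,\bar Q_N$ are algebraically independent.
\end{lemma}

\textbf{Proof.} The first statement follows from \eqref{score}. For the second we use induction on $N$, the case $N=0$ being empty.

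Suppose that a nonzero polynomial $P$ vanishes on the free coordinates. Those at time $N$ are $\tilde X_N'x_N$ and possibly $|x_N|^2$, where $\tilde X_N$ consists of the selected columns. Give them weights one and two respectively, and give weight zero to all earlier coordinates. Let $P_0\ne0$ be the part of $P$ of lowest weight $w$. Replace $x_N$ by $\tau x_N$, divide by $\tau^w$ and let $\tau\to0$. This shows that $P_0$ vanishes when the earlier coordinates are evaluated at $(x_1,\dots,x_{N-1},0)$ and those at time $N$ at $(x_1,\dots,x_N)$.

For almost every $(x_1,\dots,x_{N-1})$, the matrix $\tilde X_N$ has full column rank. The coordinates at time $N$ then cover a set with nonempty interior as $x_N$ varies; for unknown scale this uses $n>d_0$. Hence each coefficient of $P_0$, as a polynomial in those coordinates, is a relation among the free coordinates for $N-1$. By induction $P_0=0$, a contradiction. \eop

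\begin{lemma}\label{riesz}\normalfont
Under the assumptions of Proposition 1, there is $c>0$ such that, for all finite sums,
\[
E\Big(\sum_{1\le|\alpha|\le k}w_\alpha S_\alpha\Big)^2\ge c\sum_\alpha w_\alpha^2 .
\]
\end{lemma}

\textbf{Proof.} Let first $k=1$, with known scale, and write $Xw$ for the sequence $(X_tw_t)$. By \eqref{score}, $\sum_tw_t'Q_t=\sum_t\xi_t'(\Theta^{-1}Xw)_t$ is a sum of martingale differences. Its variance is
\[
E\|\Theta^{-1}Xw\|_{\ell^2}^2\ge\|\Theta\|^{-2}\sum_tE|X_tw_t|^2\ge c\sum_t|w_t|^2,
\]
by A.2. The scale scores are orthogonal to these scores and to each other, so unknown scale is also covered.

Now let $k\ge2$. For a homogeneous polynomial series $P=\sum_\nu p_\nu x^\nu$, put $\|P\|^2=\sum_\nu p_\nu^2$. We claim that, for $1\le r\le k$,
\begin{equation}\label{top}
\Big\|\sum_{|\alpha|=r}w_\alpha\bar Q^\alpha\Big\|^2\ge c\sum_{|\alpha|=r}w_\alpha^2 .
\end{equation}
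This suffices. Indeed, by \eqref{quad}, $S_\alpha$ has degree $2|\alpha|$ and leading part $\bar Q^\alpha$. By the Hermite expansion, the $L^2$ norm of a Gaussian polynomial is at least the norm $\|\cdot\|$ of its leading part. So \eqref{top} bounds the coefficients of order $k$ by the $L^2$ norm of the whole sum. By Lemma \ref{gram}, removing the terms of order $k$ increases that norm by at most a constant factor, and we continue downwards.

To prove \eqref{top}, we construct functionals that nearly extract each coefficient.

\emph{One cluster.} If $\alpha\ne0$ has first time $t_1$ and last time $t_2$, call $[t_1-N_*,t_2]$ its window. Let $|\alpha|\le r$, and restrict the functions $\bar Q^\gamma$, $0\le|\gamma|\le r$, to sequences supported in this window. By Lemma \ref{alg}, the coefficient of $\bar Q^\alpha$ is a well defined linear functional on their span. Any linear functional on a finite-dimensional space of functions is a combination of point evaluations. So there is a finitely supported signed measure $\omega_\alpha$ on these sequences with
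\begin{equation}\label{dual}
\int\bar Q(x)^\gamma\,\omega_\alpha(dx)=\mathbf 1\{\gamma=\alpha\},\qquad 0\le|\gamma|\le r .
\end{equation}
In particular, $\omega_\alpha$ has total mass zero. We choose these measures compatibly with shifts.

\emph{Several clusters.} Take integers $N_*<N_0<N_1<\dots<N_r$, to be fixed below. An index $\alpha$ of order $r$ has at most $r-1$ gaps between consecutive times. Hence for some $j<r$ no gap lies in $(N_j,N_{j+1}]$. Cut $\alpha$ at the gaps exceeding $N_{j+1}$ into clusters $\alpha^1,\dots,\alpha^h$, each of diameter at most $rN_j$, and define
\[
\Lambda_\alpha(P)=\int P(x^1+\dots+x^h)\,\omega_{\alpha^1}(dx^1)\cdots\omega_{\alpha^h}(dx^h).
\]
Up to shifts there are finitely many such clusters. The constants $C_j$ below therefore depend on $N_j$ but not on $N_{j+1}$.

The windows of the clusters are at least $N_{j+1}-N_*$ apart. By \eqref{quad}, $\bar Q_t(\sum_ix^i)$ differs from $\sum_i\bar Q_t(x^i)$ by at most $C_j\rho^{N_{j+1}}$, for all $t$. Moreover, $\bar Q_t(x^i)=0$ outside the $i$th window. So \eqref{dual} gives, for $|\gamma|=r$,
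\begin{equation}\label{near}
|\Lambda_\alpha(\bar Q^\gamma)-\mathbf 1\{\gamma=\alpha\}|\le C_j\rho^{N_{j+1}} .
\end{equation}

The left side of \eqref{near} is also at most $C_j\rho^{\Delta}$, where $\Delta=\Delta(\alpha,\gamma)$. If a time of $\gamma$ is at distance $\Delta$ from $\alpha$, the corresponding factor of the integrand is at most $C_j\rho^\Delta$. If a time of $\alpha^i$ is at distance $\Delta$ from $\gamma$, deleting $x^i$ changes the integrand by at most $C_j\rho^\Delta$. After this deletion the integral vanishes, because $\omega_{\alpha^i}$ has mass zero.

Taking the geometric mean, the left side of \eqref{near} is at most $C_j\rho^{N_{j+1}/2}\rho^{\Delta/2}$. We can thus choose $N_1,\dots,N_r$ successively so that the matrix $(\Lambda_\alpha(\bar Q^\gamma))$ is within $1/2$ of the identity in operator norm.

Finally, $\Lambda_\alpha(x^\nu)$ is bounded for $|\nu|=2r$. It vanishes unless the times of $\nu$ lie in the windows and meet each of them, which forces $\Delta(\alpha,\nu)\le C$. Hence $\sum_\alpha\Lambda_\alpha(P)^2\le C\|P\|^2$. For $P=\sum_\gamma w_\gamma\bar Q^\gamma$ the left side is at least $\frac14\sum_\gamma w_\gamma^2$, which proves \eqref{top}. \eop

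By Lemmas \ref{gram} and \ref{riesz} and compactness, $\G^{-1}$ is uniformly bounded in a neighbourhood of $\K$.

\begin{lemma}\label{kernel}\normalfont
The following hold for $\vartheta$ in a neighbourhood of $\K$.
\begin{itemize}
\item[(a)] $|D^jb_\alpha|\le C_j\rho^{\rad\alpha}$ and $|D^jc_\nu|\le C_j\rho^{\rad\nu}$ for all $j\ge0$.
\item[(b)] $I_k$ is smooth and positive definite, and $F$ has long-run covariance $I_k^{-1}$. The difference between $F$ and $I_k^{-1}Q_0+\sum_{|\alpha|\ge2}b_\alpha S_\alpha$ has zero long-run covariance.
\item[(c)] If $a$ is finitely supported and $\|a\|_\infty$ is small enough, then
$|E_{\vartheta+a}F(\vartheta;Z)-\vartheta-a_0|\le C\|a\|_\infty^{k+1}$.
\end{itemize}
\end{lemma}

\textbf{Proof.} (a) We use the argument of Combes and Thomas (1973). Let $\mathcal E$ be diagonal with entries $\exp(\tau\min\{\rad\alpha,M\})$. Since $|\rad\alpha-\rad\gamma|\le\Delta(\alpha,\gamma)$, Lemma \ref{gram} shows that $\|\mathcal E\G\mathcal E^{-1}-\G\|\to0$ as $\tau\to0$, uniformly in $M$. For a small $\tau>0$, the operators $\mathcal E\G^{-1}\mathcal E^{-1}$ and $\mathcal E(D^j\G)\mathcal E^{-1}$ are therefore bounded uniformly in $M$. So is $\mathcal E(D^j\G^{-1})\mathcal E^{-1}$, which is a sum of products of these. Apply it to the unit vector at $(0,i)$ and let $M\to\infty$ to obtain the bound on $b_\alpha$.

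The coefficient of $Z^\nu$ in $S_\alpha$ and its derivatives are $O(\rho^{(\rad\nu-\rad\alpha)_+})$. Summing over $\alpha$ gives the bound on $c_\nu$.

(b) By construction, $E[FS_\gamma]$ is the $i$th unit vector if $\gamma=(0,i)$, and is zero for all other $\gamma$ with $1\le|\gamma|\le k$. Summing over shifts gives $\langle F,U\rangle=c$ for every $U$ in \eqref{info}.

Shift the first order terms of $F$ to time zero, and write their sum as $\Omega Q_0$. This does not affect long-run covariances. All series converge, since $\langle S_\alpha,S_\alpha\rangle\le C$ and $\sum|b_\alpha|<\infty$. It follows that $\langle F,F\rangle=\Omega$. This matrix is nonsingular because $\langle x'F,x'Q_0\rangle=|x|^2$. By the Cauchy--Schwarz inequality, $\langle U,U\rangle\ge c'\Omega^{-1}c$, and truncations of $c'\Omega^{-1}(\Omega Q_0+\sum_{|\alpha|\ge2}b_\alpha S_\alpha)$ approach this value. Hence $I_k=\Omega^{-1}$, which is smooth by (a).

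(c) The derivatives of $a\mapsto E_{\vartheta+a}F$ at zero are $E[FS_\gamma]$, so its Taylor polynomial of degree $k$ is $\vartheta+a_0$. Along $\tau\mapsto\tau a$, $0\le\tau\le1$, the $j$th derivative of the covariance operator of $Z=\Phi_{\tau a}^{-1}\Theta_{\tau a}\epsilon$ has norm $O(\|a\|_\infty^j)$. Wick's formula and $\sum|c_\nu|<\infty$ then bound the remainder. \eop

\textbf{Existence of $H$.} By Whittle's formula for $I_1$ and A.2, there is no nonzero direction at a point of $\K$ in which all autocovariances have zero derivative. By compactness, finitely many lags make $\mu$ an immersion on $\K$. They then separate all sufficiently close pairs of points, and finitely many further lags separate the other pairs. Thus $\mu$ embeds a neighbourhood of $\K$, and a tubular neighbourhood of the image provides $H$.

\medskip
\textbf{Expansion of the estimator.} Put $\delta=(m/T)^s$ and $\mu_t=\mu(\eta_t)$. By \eqref{tuning}, $\delta\le Cm^{-1/2}$, and each of $\delta^{k+1}$, $m^{-(K+1)/2}$ and $m/T$ is $o(T^{-1/2})$. The frozen approximation and Lemma \ref{local}(a) give
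\begin{equation}\label{Ybar}
|E\bar Y_{t,i}-\mu_t|\le C\delta,\qquad \|\bar Y_{t,i}-\mu_t\|_r\le C_rm^{-1/2}.
\end{equation}

The expression \eqref{polar} is the unique symmetric multi-affine function of $y_1,\dots,y_K$ whose diagonal is the Taylor polynomial of $f$ at $y$. Re-expand that polynomial at another point $x$. Its $j$th derivative there differs from $D^jf(x)$ by at most $C\|D^{K+1}f\|_\infty|y-x|^{K+1-j}$. Hence
\begin{equation}\label{move}
|\mathcal Bf(y;y_1,\dots,y_K)-\mathcal Bf(x;y_1,\dots,y_K)|\le C\|D^{K+1}f\|_\infty\big(|y-x|+\max_i|y_i-x|\big)^{K+1}.
\end{equation}

Let $M_t(y)=\sum_\nu f_\nu(y)EZ^{\nu+t}$, which has bounded derivatives of each order. If $|y-\mu_t|\le\delta$, then $H(y)$ is within $C\delta$ of $\eta_j$ for all $|j-t|\le m$. Replacing $\eta_j$ by $H(y)$ for $|j-t|>m$ changes $M_t(y)$ by $O(\rho^m)$. So Lemma \ref{kernel}(c) gives $|M_t(y)-\eta_t|\le C\delta^{k+1}$ on this ball. The Taylor polynomial of degree $k$ of $M_t-\eta_t$ at $\mu_t$ obeys the same bound. Equivalence of norms on polynomials then yields
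\begin{equation}\label{flat}
|M_t(\mu_t)-\eta_t|\le C\delta^{k+1},\qquad |D^jM_t(\mu_t)|\le C\delta^{k+1-j}\quad(1\le j\le k).
\end{equation}

Let $F_t=\sum_\nu c_\nu(\eta_t)Z^{\nu+t}$, so that $EF_t=M_t(\mu_t)$. Up to a truncation error $O(\rho^m)$ in $L^2$, we have $\hat\eta_t=F_t+A_t+B_t$, where
\[
A_t=\sum_\nu\big(\mathcal U_tf_\nu-f_\nu(\mu_t)\big)\big(Z^{\nu+t}-EZ^{\nu+t}\big),\qquad
B_t=\mathcal U_tM_t-M_t(\mu_t).
\]

\emph{The term $A_t$.} The first factor of each summand is $\mathcal F_{t-m}$-measurable. By \eqref{Ybar} and Lemma \ref{kernel}(a), its $L^4$ norm is at most $Cm^{-1/2}\rho^{\rad\nu}$. For $0\le j\le m$, H\"older's inequality therefore gives
\[
\|E(A_t\mid\mathcal F_{t-j})\|_2+\|A_t-E(A_t\mid\mathcal F_{t+j})\|_2\le Cm^{-1/2}\rho^j .
\]
Conditioning at an intermediate time, we get $|E[A_tA_{t-j}']|\le Cm^{-1}\rho^{\min(j,m)}$ for all $j\ge0$. Thus
\[
E\Big(\sum_tg_t'A_t\Big)^2\le CT/m+CT^2\rho^m=o(T).
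\]

\emph{The term $B_t$.} Apply \eqref{move} with $x=\mu_t$. By \eqref{Ybar} and \eqref{flat},
\[
\|B_t\|_2\le C(\delta m^{-1/2}+m^{-1})\le C/m .
\]
Let $B_t^*=E(B_t\mid\mathcal F_{t-(2K+1)m})$. The variables $B_t-B_t^*$ are orthogonal at lags of at least $(2K+1)m$. Hence $E(\sum_tg_t'(B_t-B_t^*))^2\le CT/m=o(T)$.

To compute $B_t^*$, condition successively on $\mathcal F_{t-(2i+1)m}$ for $i=1,\dots,K$. At step $i$ the expression is affine in $\bar Y_{t,i}$, with coefficients that are measurable and have bounded moments. The window of $\bar Y_{t,i}$ starts more than $m$ steps after the conditioning time. So this step replaces $\bar Y_{t,i}$ by its mean, with an error $O(\rho^m)$ in $L^2$. Using \eqref{move} again, we obtain in $L^2$
\[
B_t^*=\mathcal BM_t(\mu_t;E\bar Y_{t,1},\dots,E\bar Y_{t,K})-M_t(\mu_t)+O(m^{-(K+1)/2}).
\]
By \eqref{Ybar} and \eqref{flat}, the main term is at most $C\sum_{j=1}^K|D^jM_t(\mu_t)|\delta^j\le C\delta^{k+1}$. Thus $\|B_t^*\|_2=o(T^{-1/2})$, uniformly in $t$.

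The times omitted in \eqref{est} contribute $O(m/T)$. Together with the first bound in \eqref{flat}, these estimates give
\[
\Big\|\sqrt T(\hat\beta-\beta_T)-T^{-1/2}\sum_{t=1}^Tg_t'(F_t-EF_t)\Big\|_2\to0
\]
uniformly over $\Hol(s,R)$. This proves (i). Since $g_{\lceil Tu\rceil}\to g(u)$ in $L^2[0,1]$, parts (ii) and (iii) follow from Lemmas \ref{local}(b) and \ref{kernel}(b). \eop

\subsection{Proof of Proposition 2}

Proposition 1 and continuity of $I_k$ give $\limsup_Tr_T(R)\le\Gamma_k(\eta^0)$. For the lower bound we may assume $\Gamma_k(\eta^0)>0$. We perturb the curve at random at the scale of the grid, as Wang et al. (2008) do in regression. We then tilt the law of the perturbation so as to produce the higher order scores.

We use the van Trees inequality (Gill and Levit (1995)) in the following form. Consider a regular family indexed by $h\in[-h_0,h_0]$ whose Fisher information is at most $\mathcal I$. Under the prior density $h_0^{-1}\cos^2(\pi h/(2h_0))$, every estimator of $ch$ has mean squared error at least $c^2/(\mathcal I+\pi^2/h_0^2)$.

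\emph{The direction.} Let $\mathcal A$ consist of the indices with $2\le|\alpha|\le k$ and $\rad\alpha\le r_0$. Take a Lipschitz function $v:[0,1]\to\mathbb R^d$ with $v(0)=v(1)=0$, and continuous real functions $w_\alpha$, $\alpha\in\mathcal A$. Put
\[
U(u)=v(u)'Q_0+\sum_{\alpha\in\mathcal A}w_\alpha(u)S_\alpha,\qquad
V=\int_0^1\langle U(u),U(u)\rangle_{\eta^0(u)}\,du .
\]
Let $r_0$ be large, and let $v$ and $w_\alpha$ approximate $I_k(\eta^0)^{-1}g$ and $g'b_\alpha(\eta^0)$ in $L^2[0,1]$. By Lemma \ref{kernel}, both $V$ and $\int g'v$ can be made arbitrarily close to $\Gamma_k(\eta^0)$. It therefore suffices to prove the lower bound $(\int g'v)^2/V$.

\emph{The prior.} Divide $\{1,\dots,T-1\}$ into blocks $J$ of a fixed length $\ell>2r_0+1$ and a shorter remainder. Let $J^\circ$ contain the times $t$ with $\{t-r_0,\dots,t+r_0\}\subset J$. Choose a smooth function $0\le\chi\le1$, compactly supported in $(-1,1)^{d\ell}$, whose mean under the uniform law is at least $1-1/\ell$. Put
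\[
R_1=\frac{R-R_0}{4\sqrt d},\qquad \tau=R_1T^{-s}.
\]

Given $h$, let the vectors $\zeta_J=(\zeta_t)_{t\in J}$ be independent, with density
\begin{equation}\label{tilt}
\pi_{h,J}=1+hT^{-1/2}\sum_{t\in J^\circ}\sum_{\alpha\in\mathcal A}w_\alpha(t/T)\,(-\tau)^{-|\alpha|}\,\partial^{\alpha+t}\chi
\end{equation}
relative to the uniform law on $[-1,1]^{d\ell}$. Set $\zeta_t=0$ at all other times.

If $k=1$, then $\pi_{h,J}=1$. If $k\ge2$, then $ks\le1/2$ and, for $|h|\le h_0$,
\[
|\pi_{h,J}-1|\le C_\ell\,h_0R_1^{-k}T^{ks-1/2}.
\]
If $ks<1/2$, this is at most $1/\ell$ for large $T$. If $ks=1/2$, it is at most $1/\ell$ for large $R$, and this is the only place where $R$ has to be large. Since $|\alpha|\ge2$, integration by parts shows that \eqref{tilt} has integral one and that $E_h\zeta_t=0$.

Let $\zeta(u)$ interpolate the values $\zeta(t/T)=\zeta_t$ linearly, and set
\[
\eta=\eta^0+hT^{-1/2}v+\tau\zeta .
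\]
We have $|\zeta(u_1)-\zeta(u_2)|\le2\sqrt d\,T^s|u_1-u_2|^s$. So for large $T$ all these curves belong to the set in the definition of $r_T(R)$. They agree with $\eta^0$ at both end points, and hence the laws of the two-sided process are equivalent. We allow the estimator to use this whole process, which can only lower the risk.

\emph{The information of the mixture.} Let $p_\eta$ be the density of the process, and let $\bar p_h$ be its average over $\zeta$. Differentiate in $h$ and integrate by parts in each block. This gives
\[
\partial_h\log\bar p_h=T^{-1/2}E_h(\Xi\mid Z),\qquad
\Xi=\sum_{t=1}^T\Big\{v(t/T)'Q_t+\chi_t\sum_{\alpha\in\mathcal A}w_\alpha(t/T)S_{\alpha+t}\Big\}.
\]
Here the scores are taken at the curve $\eta$. The weight $\chi_t$ equals $\chi(\zeta_J)/\pi_{h,J}(\zeta_J)$ for $t\in J^\circ$, and is zero at the other times. We have $E_h(\chi_t-1)^2\le C/\ell$ on each $J^\circ$, and the other times form a fraction at most $2r_0/\ell+o(1)$.

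Given $\zeta$, the weights are nonrandom and the scores are centred and local. By Lemma \ref{local}(a), replacing every $\chi_t$ by one changes $T^{-1/2}\Xi$ by at most $C\ell^{-1/2}+o(1)$ in $L^2$. This $C$ does not depend on $\ell$, $h_0$ or $R$. After the replacement, Lemma \ref{local}(b) shows that the conditional variance tends to $V$, uniformly in $\zeta$ and $|h|\le h_0$. By Jensen's inequality, the Fisher information of $\bar p_h$ is at most $(V^{1/2}+C\ell^{-1/2})^2+o(1)$.

\emph{Conclusion.} Under the prior,
\[
\sqrt T\{\beta_T(\eta)-\beta_T(\eta^0)\}=h\int_0^1g'v+\tau T^{-1/2}\sum_tg_t'\zeta_t+o(1).
\]
The middle term is $O(\tau)=o(1)$ in $L^2$, because the blocks are independent and centred. The maximal risk is at least the Bayes risk, so the van Trees inequality gives
\[
\liminf_{T\to\infty}r_T(R)\ge\frac{(\int g'v)^2}{(V^{1/2}+C\ell^{-1/2})^2+\pi^2/h_0^2}.
\]
This holds for every $R>R_0$ unless $k\ge2$ and $ks=1/2$. In that case it holds for all sufficiently large $R$. Letting $\ell$ and $h_0$ tend to infinity completes the proof. \eop

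\subsection{Proof of Proposition 3}

(i) The spectral density determines $\sigma$ and $\Phi(z)^{-1}\Theta(z)$. Also, A.3 implies $E_\vartheta[X_0'X_0]>0$, since an identity $X_tc=0$ for the frozen process persists when the noise is set to zero for $t\le0$. It is therefore enough to check A.3 and that the transfer function determines the coefficients.

The matrix $W$ is not a multiple of the identity, so $x$ and $Wx$ are independent for almost every $x$. This settles tvSTAR($1_1$).

For tvSTARMA($1_1,1_1$), put $D=\Phi_1-\Theta_1\neq0$. The transfer function determines $D$ and $\Phi_1D$. These determine $\Phi_1$, because no nonzero polynomial of degree at most four annihilates $W$.

Starting from zero, $X_1=0$, and $X_2$ almost surely has null space $\{(c,c):c\in\mathbb R^2\}$. For $t\ge3$, choose $x$ such that $x,Wx,\dots,W^4x$ are independent. Take $\epsilon_{t-2}=x$, $\epsilon_{t-1}=W^3x$ and all other innovations zero. The columns of $X_t$ then span $Dx$, $WDx$, $W^3x$ and $W^4x$, which are independent. Since minors are polynomials, $X_t$ has rank four almost surely. Finally, $n\ge5>d_0$.

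(ii) For $q=0$ and known scale, the likelihood ratio factorises, and
\[
S_\alpha=\prod_th_{t,\alpha_t},\qquad
h_{t,\gamma}=\partial_a^\gamma\exp\big(\epsilon_t'X_ta-|X_ta|^2/2\big)\big|_{a=0}.
\]
Given the past, $h_{t,\gamma}$ is a Hermite polynomial of degree $|\gamma|$ in $\epsilon_t$. In \eqref{info}, shift every term so that its last time is $1$. The sum becomes a martingale difference, so its long-run variance is its variance. The terms with $|\alpha_1|\ge2$ are orthogonal to the others and can be dropped. Therefore
\begin{equation}\label{ar}
c'I_kc=\min E|X_1V|^2,\qquad V=c+\sum_{1\le|\alpha|\le k-1}w_\alpha S_\alpha,
\end{equation}
where the indices involve only times $t\le0$ and the $w_\alpha\in\mathbb R^d$ are square summable. The minimum is attained, by Lemmas \ref{gram} and \ref{riesz}.

For $c\ne0$, write $X_1c=GZ_0$, where $G\ne0$. The first order score $U=\epsilon_0'\Phi_1Z_{-1}$ satisfies
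\[
E\big[|GZ_0|^2U\big]=2E|G\Phi_1Z_{-1}|^2>0 .
\]
So $V=(1-\varepsilon U)c$ does strictly better than $V=c$ in \eqref{ar}, for small $\varepsilon>0$.

(iii) With equal weights, the projections of $Z_t$ on the constant vector and on its orthogonal complement are independent processes. Each satisfies $Z_t=\varphi Z_{t-1}+\epsilon_t$ with its own scalar $\varphi$, and the two scalars are a linear reparametrisation of $(\phi_{10},\phi_{11})$. The criterion \eqref{ar} splits into one term for each process. Conditioning on that process removes the scores of the other and does not increase its term. Hence $I_k$ is diagonal, and it suffices to treat one process, with $X_t=Z_{t-1}$ and $c=1$.

Write the minimiser at order $k$ as $V=\sum_{i=0}^jh_{0,i}V_i$, with $V_j\ne0$. Here $V_i$ is a combination of the constant and of scores of order at most $k-1-i$ at negative times. Then $U=h_{0,j+2}V_j$ is an admissible variation in \eqref{ar} at order $k+2$. For a polynomial $f$,
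\[
E[f(\epsilon_0)h_{0,j+2}\mid\mathcal F_{-1}]=\partial_a^{j+2}E[f(\epsilon_0+aZ_{-1})\mid\mathcal F_{-1}]\big|_{a=0}.
\]
As a polynomial in $\epsilon_0$, the product $|Z_0|^2h_{0,i}$ has degree $i+2$ and leading part $|\epsilon_0|^2(\epsilon_0'Z_{-1})^i$. Consequently
\[
E\big[|Z_0|^2VU\big]=(j+2)!\,E\big[|Z_{-1}|^{2j+2}V_j^2\big]>0 .
\]
Thus $V$ is not a minimiser at order $k+2$, which proves (iii).

For the numerical bound in Section 4, take the one-dimensional projection, with variance $v_0=1/(1-\varphi^2)$, and let $U=\epsilon_0Z_{-1}$. Then $E[Z_0^2U]=2\varphi v_0$ and $E[Z_0^2U^2]=3v_0^2$. Minimising over $V=1-\varepsilon U$ gives $I_2\le v_0-4\varphi^2/3$. \eop

\section*{References}

\begin{enumerate}
\item Bardet, J.-M., Doukhan, P. and Wintenberger, O. (2020) Contrast estimation of general locally stationary processes using coupling, arXiv:2005.07397.
\item Bhattacharyya, A. (1946) On some analogues of the amount of information and their use in statistical estimation, \textit{Sankhy\=a}, \textbf{8}, 1--14.
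\item Bonhomme, S., Jochmans, K. and Weidner, M. (2026) A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models, arXiv:2412.10304.
\item Chen, Y., Morettin, P. A. and Chiann, C. (2023) Time-varying STARMA models by wavelets, arXiv:2304.06110.
\item Cliff, A. D. and Ord, J. K. (1975) Space-time modelling with an application to regional forecasting, \textit{Transactions of the Institute of British Geographers}, \textbf{64}, 119--128.
\item Combes, J. M. and Thomas, L. (1973) Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, \textit{Communications in Mathematical Physics}, \textbf{34}, 251--270.
\item Dahlhaus, R. (1997) Fitting time series models to nonstationary processes, \textit{The Annals of Statistics}, \textbf{25}, 1--37.
\item Dahlhaus, R. and Neumann, M. H. (2001) Locally adaptive fitting of semiparametric models to nonstationary time series, \textit{Stochastic Processes and their Applications}, \textbf{91}, 277--308.
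\item Dahlhaus, R., Neumann, M. H. and von Sachs, R. (1999) Nonlinear wavelet estimation of time-varying autoregressive processes, \textit{Bernoulli}, \textbf{5}, 873--906.
\item Escanciano, J. C. and Terschuur, J. R. (2026) The statistical cost of second-order orthogonality, arXiv:2611.25702.
\item Gao, J., Peng, B., Wu, W. B. and Yan, Y. (2024) Time-varying multivariate causal processes, \textit{Journal of Econometrics}, \textbf{240}, 105671.
\item Gill, R. D. and Levit, B. Y. (1995) Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound, \textit{Bernoulli}, \textbf{1}, 59--79.
\item Janson, S. (1997) \textit{Gaussian Hilbert Spaces}, Cambridge University Press.
\item Koltchinskii, V. and Li, M. (2023) Functional estimation in high-dimensional and infinite-dimensional models, arXiv:2310.16129.
\item Mackey, L., Syrgkanis, V. and Zadik, I. (2018) Orthogonal machine learning: power and limitations, \textit{Proceedings of the 35th International Conference on Machine Learning}.
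\item Mies, F. (2023) Functional estimation and change detection for nonstationary time series, \textit{Journal of the American Statistical Association}, \textbf{118}, 1011--1022.
\item Pfeifer, P. E. and Deutsch, S. J. (1980) A three-stage iterative procedure for space-time modeling, \textit{Technometrics}, \textbf{22}, 35--47.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals, arXiv:0805.3040.
\item Sato, J. R., Morettin, P. A., Arantes, P. R. and Amaro Jr, E. (2007) Wavelet based time-varying vector autoregressive modelling, \textit{Computational Statistics \& Data Analysis}, \textbf{51}, 5847--5866.
\item Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008) Effect of mean on variance function estimation in nonparametric regression, \textit{The Annals of Statistics}, \textbf{36}, 646--664.
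\item Waterman, R. P. and Lindsay, B. G. (1996) Projected score methods for approximating conditional scores, \textit{Biometrika}, \textbf{83}, 1--13.
\end{enumerate}

\end{document}
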